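# On Feature Selection: The Exact Cost of Exponentially Many Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from $m$ examples with $f$ features, when some hypothesis on $r$ features approximates the target and the labels are flipped at a rate $\eta$. Ng [1998] showed that the sample complexity is logarithmic in $f$. We determine the coefficient of this logarithm exactly, for every approximation error below $1/2$, every noise rate, and every VC class that uses its $r$ features. It is given by the capacity of a binary symmetric channel. Label noise also causes a second logarithmic cost, for fitting a hypothesis within the chosen features. We find its exact worst-case coefficient and show that the two costs add. One algorithm attains both coefficients with high probability, without knowing $r$, $\eta$ or the approximation error. Matching lower bounds hold for all algorithms. Under mild conditions they also show that the whole bound is optimal up to a universal constant, uniformly in the noise rate.

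## 1 Introduction

Feature selection lets a learner cope with far more features than examples. Ng [1998] made this precise for arbitrary VC classes. His ORDERED-FS algorithm competes with the best hypothesis on $r$ of the $f$ features, and the extra error due to the unknown subset is $O\big(\sqrt{r\log f/((1-2\eta)^2m)}\big)$. So $f$ may be exponential in $m$.

A first question is: what is the exponent? A constant hidden in front of $\log f$ changes the tolerable number of features by a power, so a bound of the right order does not answer this. Suppose the best hypothesis on $r$ features has error $a$, and we want error $a+\epsilon<1/2$. We show that, as $f\to\infty$, the necessary and sufficient number of examples is

$$
m=(1+o(1))\,\frac{r\ln f}{2(a+\epsilon)\,K\!\left(\frac{(1-2\eta)\epsilon}{a+\epsilon}\right)},
$$

where $K(\theta)$ is the capacity of a channel that flips a bit with probability $(1-\theta)/2$. The formula is the same for linear discriminants, for conjunctions, and for any other VC class containing a function that depends on all $r$ inputs.

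A second question is how the cost of finding the features combines with the cost of fitting a hypothesis to them. Take $a=0$ and a fixed $\eta>0$. We show that the minimax error for the hardest class of VC dimension $d$ is asymptotic to

$$
\frac1m\left(\frac{\ln\binom fr}{2K(1-2\eta)}+\frac{d\ln(m/d)}{(1-2\eta)\ln\frac{1-\eta}{\eta}}\right).
$$

The two logarithms carry different coefficients, so a bound that only counts hypotheses cannot be sharp for both. The upper bounds in both formulas follow from one finite-sample result, Theorem 2.

Much is known about the order of these errors. Localized analyses of training error minimization give fast rates under the noise model of [Angluin and Laird, 1988], and show that a factor $\ln(m/d)$ is then unavoidable for some classes [Massart and Nédélec, 2006, Boucheron et al., 2005, Zhivotovskiy and Hanneke, 2018]. Minimax orders for sparse logistic models appear in [Abramovich and Grinshtein, 2019]. Recently, improving on [Hanneke et al., 2024], Mathiasen, Qian and Zhivotovskiy [2026] gave an agnostic learner of optimal order at every approximation error. Their theorem settles the order of our problem when $\eta=0$. When $\eta>0$ it treats the noise as approximation error and gives only an $m^{-1/2}$ rate. None of these results identifies the leading constants. When both noise and approximation error are present, our bound also improves on them in order.

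Sharp constants have been studied for finite classes. For $\eta=0$, the function in our first formula is implicit in the expert bounds of [Vovk, 1990, Cesa-Bianchi et al., 1997]; see also [Haussler et al., 1994, Filmus et al., 2023]. For noisy labels and a perfect expert, [Ben-David et al., 2009] obtain the coefficient $1/(1-2\sqrt{\eta(1-\eta)})$, which is larger than our $1/(2K(1-2\eta))$.

Our algorithm draws on several earlier ideas. It calls the learner of [Mathiasen et al., 2026], and like that learner it ends by averaging and thresholding. Its votes descend from [Littlestone and Warmuth, 1994] and [Vovk, 1990], and its finite covers are those of [Hopkins et al., 2022]. Random abstention on a divided vote is used in [Neu and Zhivotovskiy, 2020]. Separate treatment of a region of disagreement is used in [Bousquet and Zhivotovskiy, 2021, Hanneke et al., 2024, Hanneke et al., 2026]. We add an abstention rule whose gain in weight pays for the retraining at every noise rate. We also alternate voting with retraining, which is what makes the two costs add.

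## 2 Preliminaries

### 2.1 Feature Selection

We use the model of [Ng, 1998], with labels $\pm1$. Inputs are drawn independently from a distribution $P$ on $X=\mathbb R^f$, and $c:X\to\{\pm1\}$ is an arbitrary target. The label of $x$ is $y=c(x)\zeta$, where the independent sign $\zeta$ equals $-1$ with probability $\eta\in[0,1/2)$. The generalization error is $\varepsilon(h)=P(h\ne c)$. For $Q$ with values in $[-1,1]$ we put $\varepsilon(Q)=\mathbb E(1-Qc)/2$.

For each $r$ we are given a nonempty class $H_r$ of functions $\mathbb R^r\to\{\pm1\}$. Let $r_{\rm VC}<\infty$ be the larger of $1$ and its VC dimension. For a set $F$ of $r$ features, $H_F$ is $H_r$ applied to those features in increasing order. The least error in any $H_F$ with $|F|=r$ is $\varepsilon_g(r)$. As usual, we assume that all maps are measurable and that minima of error over a class are attained.

### 2.2 The costs of selecting and of fitting

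Put $s=1-2\eta$ and $b=\ln\frac{1-\eta}{\eta}\in(0,\infty]$. Since $s=\tanh(b/2)$,

$$
b\ge2s,\qquad s\ge\frac{\beta}{2+\beta}\quad\text{for finite }\beta\in(0,b].\tag{1}
$$

The capacity function is

$$
K(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta).
$$

It is convex, and its power series gives $\theta^2/2\le K(\theta)\le\theta^2\ln2$ on $[0,1]$. For $a,R\ge0$, let $\Psi(a,R)$ be the solution $\psi\ge0$ of

$$
2(a+\psi)\,K\!\left(\frac{s\psi}{a+\psi}\right)=R.\tag{2}
$$

In particular $\Psi(a,0)=0$ and $\Psi(0,R)=R/(2K(s))$.

**Lemma 1** *$\Psi$ is well defined and nondecreasing in $a$. It is strictly increasing and concave in $R$, and hence subadditive in $R$. Moreover,*

$$
\frac13\left(\frac{\sqrt{aR}}s+\frac R{s^2}\right)\le\Psi(a,R)\le\frac{\sqrt{aR}}s+\frac R{s^2}.
$$

**Proof:** The function $(u,z)\mapsto uK(z/u)$ is jointly convex and nonincreasing in $u$. So the left side of (2) is nonincreasing in $a$ and convex in $\psi$. It vanishes at $\psi=0$ and is positive afterwards. This gives the first claims. It also lies between $s^2\psi^2/(a+\psi)$ and $2\ln2$ times that quantity, which gives the inequalities. $\square$

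For a confidence parameter $\delta\in(0,1/2]$, define

$$
R_r=\frac{\ln\binom fr}{m},\qquad
V_r=\frac{r_{\rm VC}\ln_+(s^2m/r_{\rm VC})}{s\,b\,m},\qquad
D_r=\frac{r_{\rm VC}+\ln\big((r+2)\ln(3m)/\delta\big)}{s^2m}.
$$

Here $\ln_+=\max\{\ln,0\}$, and $V_r=0$ when $\eta=0$. The cost of selecting will be $\Psi(\varepsilon_g(r),R_r)$, the logarithmic cost of fitting will be $V_r$, and $D_r$ will control the remainder.

## 3 Main Results

### Bound without feature selection

We use the following result, which is Theorem 1 of the cited paper with its constants absorbed.

**Theorem 1 (Mathiasen, Qian and Zhivotovskiy, 2026)** *There is a universal constant $C$ with the following property. Every class $H$ of VC dimension at most $d$, where $d\ge1$, has a deterministic learner such that, for every distribution of labeled examples, every $k\ge1$, $z>0$ and $h\in H$, its output $\hat h$ on $k$ examples satisfies*

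$$
\operatorname{err}(\hat h)\le\operatorname{err}(h)+C\left(\sqrt{\frac{\operatorname{err}(h)(d+z)}k}+\frac{d+z}k\right)
$$

*with probability at least $1-e^{-z}$. Here $\operatorname{err}(h)=\Pr[h(x)\ne y]$.*

### Earlier bounds with feature selection

For comparison, fix $\delta$ and $r\ge1$. Write $a=\varepsilon_g(r)$, $d=r_{\rm VC}$ and $R=R_r$, and suppose $s^2m\ge2d$. The known methods give the following orders for $\varepsilon(\hat h)-a$. In the last two rows, $r$ is given and the method is applied to the union of the classes $H_F$ with $|F|=r$.

| method | order of the bound |
|---|---|
| ORDERED-FS | $\frac1s\sqrt{(d\ln(m/d)+r\ln f)/m}$ |
| training error minimization, localized analysis | $\frac1s\sqrt{a\,\big(R+\frac dm\ln\frac ea\big)}+\frac1{s^2}\big(R+\frac dm\ln\frac{s^2m}d\big)$ |
| Theorem 1 | $\frac1s\sqrt{(a+\eta)\big(R+\frac dm\big)}+\frac1s\big(R+\frac dm\big)$ |

Our bound has neither the $\ln(e/a)$ of the second row nor the additive $\eta$ of the third. Its two logarithmic terms have the optimal constants.

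### Bound for the new algorithm

The algorithm, PATCHED-FS, has an accuracy parameter $\nu\in(0,1/10]$. Let

$$
L=\lceil2/\nu^2\rceil+1,\qquad k=\lfloor\nu^3m\rfloor,\qquad
\Gamma=\{(1-\nu^2)^j:j\in\mathbb Z\}\cap[1/m,m].
$$

If $k=0$, output a constant. Otherwise, set aside disjoint samples $S_0,S_1,\dots,S_L$ and a hold-out set, each of size $k$. The other $n\ge(1-3\nu)m$ examples form the *stream* $(x_t,y_t)_{t\le n}$. We write $\operatorname{avg}$ for an average over $t=1,\dots,n$.

Attach to every input, including a test input, an independent uniform number $\xi\in[0,1]$. Sets and intermediate hypotheses may depend on $\xi$, and $P$ and $\varepsilon$ average over it.

Add to $X$ a dummy point $\star$ on which every member of every $H_F$ equals $+1$. Let $\mathcal A_F$ be the learner of Theorem 1 for $H_F$. To **patch** a hypothesis on a set $U$, using $F$ and $S_j$, replace each example of $S_j$ outside $U$ by $(\star,+1)$ and run $\mathcal A_F$. Then use its output on $U$ and the old hypothesis elsewhere.

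**Step 1: fit each feature set.** There is one *expert* $i=(F,\ell,\beta,\lambda)$ for each feature set $F$, each power of two $1\le\ell\le k$, and each $\beta,\lambda\in\Gamma$ with $\lambda\le1$.

The expert runs $\mathcal A_F$ on every labeling that $H_F$ induces on the first $\ell$ inputs of $S_0$. Call the list of outputs $G$. It keeps normalized weights on $G$, initially uniform. At time $t$, let $g_t(x)$ be the weighted majority label, and let $p=p_t(x)\le1/2$ be the weight of the minority. Put

$$
M=\frac{2\sinh\beta}\beta,\qquad u_t(x)=\frac\lambda{\lambda+Mp},\qquad v_t(x)=u_t(x)\,(1-Mp)_+ .
$$

The expert's hypothesis $q^1_{i,t}$ is $g_t$ patched on $\{\xi>v_t(x)\}$, using $F$ and $S_1$. If $\xi_t\le u_t(x_t)$, the expert then multiplies by $e^{-\beta}$ the weight of each $g\in G$ with $g(x_t)\ne y_t$, and renormalizes.

**Step 2: vote and patch.** Give the experts prior probabilities $\pi_i$ proportional to $1/\big((|F|+1)(|F|+2)\binom f{|F|}\big)$. For each pair $\theta<\sigma\le1$ in $\Gamma$, put

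$$
T=\operatorname{artanh}\theta,\qquad\rho=-\tfrac12\ln(1-\theta^2),\qquad\omega=T-\rho/\sigma .
$$

Then $\sigma\omega\ge\theta T-\rho=K(\theta)>0$. Run the following rounds $j=1,\dots,L$ separately for each pair.

- Let $\mu_t$ be the mean of the hypotheses $q^j_{i,t}$ under weights proportional to $\pi_i\prod_{t'<t}\big(1+\theta\,y_{t'}\,q^j_{i,t'}(x_{t'},\xi_{t'})\big)$.
- Let $Q_t$ be $\operatorname{artanh}(\theta\mu_t)/\omega$, clipped to $[-1,1]$. Record the *score* $\bar Q(x)=\operatorname{avg}\mathbb E_\xi Q_t(x,\xi)$.
- If $j<L$, obtain $q^{j+1}_{i,t}$ by patching $q^j_{i,t}$ on $\{|q^j_{i,t}-\mu_t|>\nu^2\}$, using the features of expert $i$ and the sample $S_{j+1}$.

**Step 3: hold out.** For each recorded score and each integer $l$ with $-m\le l<m$, form the classifier that is $+1$ exactly when $\bar Q(x)>l/m$. Draw a Poisson number $N_0$ with mean $k/2$. Output the classifier $\hat h$ with the fewest mistakes on the first $\min\{N_0,k\}$ hold-out examples.

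The rounds of Step 2 have a specific purpose. A single vote would magnify the fitting error of the best expert by a constant factor. It does so only where that expert disagrees with the vote, and patching removes the fitting error there.

**Theorem 2** *For every $\gamma\in(0,1]$ there are $\nu$ and $C_\gamma$, depending only on $\gamma$, such that the following holds for all classes $H_r$ and all $f,m,P,c,\eta$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, the output of* PATCHED-FS *satisfies*

$$
\varepsilon(\hat h)\le\min_{0\le r\le f}\Big\{\varepsilon_g(r)+(1+\gamma)\big(\Psi(\varepsilon_g(r),R_r)+V_r\big)+C_\gamma\Big(\sqrt{\varepsilon_g(r)D_r}+D_r\Big)\Big\}.\tag{3}
$$

**Proof:** Fix $r$, drop it from $R_r,V_r,D_r$, and put $d=r_{\rm VC}$ and $a=\varepsilon_g(r)$. Choose $F^*$ of size $r$ and $h^*\in H_{F^*}$ with $\varepsilon(h^*)=a$. Constants in $O(\cdot)$ are universal, and those in $O_\nu(\cdot)$ depend only on $\nu$. We take $\nu$ to be a sufficiently small universal multiple of $\gamma$.

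Let $\pi^*$ be the prior probability of an expert with $r$ features. Define

$$
R'=\frac{\ln(1/\pi^*)+8\nu^{-6}\ln(1/\delta)}n,\qquad\psi=\Psi(a,R'),\qquad Z=a+V+\psi+D,\qquad W=\sqrt{ZD}.
$$

Note that $1/m\le D\le W\le Z$. We will show that, with probability $1-O_\nu(\delta)$,

$$
\varepsilon(\hat h)\le a+(1+O(\nu))(\psi+V)+O_\nu(W).\tag{4}
$$

This suffices. There are $O_\nu(\ln^3(3m))$ triples $(\ell,\beta,\lambda)$, so

$$
1/m\le R'\le(1+O(\nu))R+O_\nu(s^2D).
$$

Lemma 1 then gives $\psi\le(1+O(\nu))\Psi(a,R)+O_\nu(\sqrt{aD}+D)$. By the arithmetic-geometric mean inequality, the last term of (4) is at most $\nu(\psi+V)+O_\nu(\sqrt{aD}+D)$. Finally, dividing $\delta$ by $O_\nu(1)$ multiplies $D$ by at most $O_\nu(1)$. Taking $r$ to be the minimizer in (3) proves the theorem.

In proving (4) we may assume that $D$ is below any given positive constant depending on $\nu$, since otherwise (4) is trivial. In particular, $m$ is large and

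$$
s^2\ge1/m,\qquad k\ge\nu^3m/2,\qquad s^2k\ge2d,\qquad k\ge6\ln(1/\delta).
$$

We need four lemmas. The first is a standard martingale inequality, in which $\mathbb E_t$ denotes expectation given the past before time $t$.

**Lemma 2** *Let $\Delta_1,\dots,\Delta_n$ be adapted, with $|\Delta_t|\le1/\tau$. With probability at least $1-\delta$,*

$$
\sum_t\mathbb E_t\Delta_t\le\sum_t\Delta_t+\tau\sum_t\mathbb E_t\Delta_t^2+\frac{\ln(1/\delta)}\tau .
$$

**Proof:** Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the exponential of $\sum_t(\tau\mathbb E_t\Delta_t-\tau\Delta_t-\tau^2\mathbb E_t\Delta_t^2)$ has mean at most one. Apply Markov's inequality. $\square$

**Lemma 3 (Patching)** *Let the sets $U_1,\dots,U_n$ be jointly independent of $S_j$. Let $h_t$ be the output of $\mathcal A_{F^*}$ when patching on $U_t$ with $S_j$. For each fixed $\lambda\in(0,1]$, with probability at least $1-\delta$,*

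$$
\operatorname{avg}\big[P(U_t,\,h_t\ne c)-P(U_t,\,h^*\ne c)\big]\le\lambda\big(a+\eta\operatorname{avg}P(U_t)\big)+O_\nu(D/\lambda).
$$

**Proof:** Condition on the sets. For each $t$ the modified examples are i.i.d. Under their distribution, a hypothesis $h$ has error $\eta P(U_t)+sP(U_t,h\ne c)$, plus a nonnegative term from $\star$ that vanishes for $h^*$. In particular $h^*$ has error at most $e_t=a+\eta P(U_t)$.

Let $X_t$ be the difference in brackets. By Theorem 1 and the arithmetic-geometric mean inequality, there is a universal $C'$ such that

$$
\Pr\left[X_t>\lambda e_t+\frac{C'(d+z)}{\lambda s^2k}\right]\le e^{-z}\qquad\text{for all }z>0.
$$

So $Y_t=\lambda s^2k(X_t-\lambda e_t)/C'-d$ satisfies $\mathbb Ee^{Y_t/2}\le2$. By convexity the same holds for $\operatorname{avg}Y_t$. Hence $\operatorname{avg}Y_t\le2\ln(2/\delta)$ with probability at least $1-\delta$. $\square$

**Lemma 4 (Fitting)** *There is an expert $i^*$ with feature set $F^*$, not depending on the data, such that with probability at least $1-3\delta$,*

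$$
\operatorname{avg}\varepsilon(q^1_{i^*,t})\le a+(1+O(\nu))V+O_\nu(W).
$$

**Proof:** Take $\ell\in(s^2k/2,s^2k]$. Take $\lambda\le1$ in $\Gamma$ within a factor of two of $\sqrt{D/(a+D)}$. Let $\beta$ be the largest point of $\Gamma$ not exceeding $(1-\nu)b$. Then $\beta\ge(1-2\nu)\min\{b,m\}\ge s$ and $\lambda a+D/\lambda=O(W)$.

Sauer's lemma gives $\ln|G|\le d\ln(e\ell/d)\le d\ln(s^2m/d)$. Considering $b\le m$ and $b>m$ separately, we get

$$
\frac{\ln|G|}{\beta sn}\le(1+O(\nu))V+O(D).\tag{5}
$$

Let $g^*\in G$ come from the labeling by $h^*$. By Theorem 1, $P(g^*\ne h^*)=O_\nu(D)$ with probability at least $1-\delta$. Condition on such an $S_0$, and put $a'=\varepsilon(g^*)\le a+O_\nu(D)$.

Let $\Delta_t$ be the change at time $t$ in the logarithm of the normalized weight of $g^*$. Then $|\Delta_t|\le\beta$ and $\sum_t\Delta_t\le\ln|G|$.

*The mean of one step.* Put

$$
A=1-\eta e^\beta-(1-\eta)e^{-\beta},\qquad B=(1-\eta)e^\beta+\eta e^{-\beta}-1 .
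$$

Then $A+B=s(1-e^{-\beta})(1+e^\beta)=\beta sM$. We claim that

$$
A\ge\nu\eta\,\beta sM\ge0.\tag{6}
$$

This is clear for $\eta=0$. For $\eta>0$ we have $A=(1-e^{-\beta})(1-\eta)(1-e^{\beta-b})$, and

$$
1-e^{\beta-b}\ge1-e^{-\nu b}\ge\nu(1-e^{-b})=\frac{\nu s}{1-\eta}.
$$

Therefore $A/(A+B)\ge\nu/(1+e^b)=\nu\eta$, which is (6).

Fix the past and $x_t=x$, and suppose that an update occurs. Call $g\in G$ *right* if $g(x)=c(x)$ and *wrong* otherwise. Let $w$ be the total weight of the wrong members. The log-weight change $\Delta$ of a right member has $\mathbb Ee^{-\Delta}=1-wA$, and that of a wrong member has $\mathbb Ee^{-\Delta}=1+(1-w)B$. Since $\Delta\ge1-e^{-\Delta}$, the two means are at least $wA$ and $-(1-w)B$. They also differ by exactly $\beta s$. This gives the following bounds.

| $g_t$ | $g^*$ | lower bound on the mean of $\Delta_t$, given an update |
|---|---|---|
| right | right | $pA$ |
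| right | wrong | $pA-\beta s$ |
| wrong | wrong | $-pB=pA-\beta sMp$ |
| wrong | right | $\max\{\beta s-pB,\,(1-p)A\}\ge pA+\beta s(1-Mp)_+$ |

An update occurs with probability $u=u_t(x)$. With $v=v_t(x)$, the definitions give

$$
u-v\le Mpu\le\lambda,\qquad1-v\le\frac{Mpu}\lambda+Mpu\le\frac{2Mpu}\lambda .
$$

Multiply each row by $u$ and use (6). In all four cases,

$$
\frac{\mathbb E_t[\Delta_t\mid x]}{\beta s}\ge v\big(\mathbf 1[g_t\ne c]-\mathbf 1[g^*\ne c]\big)+\frac{\lambda\nu\eta}2(1-v)-\lambda\mathbf 1[g^*\ne c].
$$

Let $U_t=\{\xi>v_t(x)\}$ and $Y=\operatorname{avg}\mathbb E_t\Delta_t/(\beta s)$. Averaging gives

$$
\operatorname{avg}\big[P(U_t^{\mathsf c},g_t\ne c)-P(U_t^{\mathsf c},g^*\ne c)\big]\le Y+\lambda a'-\frac{\lambda\nu\eta}2\operatorname{avg}P(U_t).\tag{7}
$$

*Concentration.* If $g^*$ is right at $x$, then $\mathbb E_t[e^{-\Delta_t}\mid x]\le1$. Since $e^{-z}-1+z\ge z^2/(2+\beta)$ for $z\le\beta$, it follows that $\mathbb E_t[\Delta_t^2\mid x]\le(2+\beta)\mathbb E_t[\Delta_t\mid x]$. If $g^*$ is wrong at $x$, then $\mathbb E_t[\Delta_t\mid x]\ge-\beta s$, and $\Delta_t^2\le\beta^2\le(2+\beta)\beta s$ by (1). Hence

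$$
\mathbb E_t\Delta_t^2\le(2+\beta)\big(\mathbb E_t\Delta_t+2\beta sa'\big).
$$

Apply Lemma 2 with $\tau=\lambda\nu/(2+\beta)$, noting that $(2+\beta)/(\beta s)\le3/s^2$. With probability at least $1-\delta$,

$$
Y\le\frac{\ln|G|}{\beta sn}+\lambda\nu(Y+2a')+O_\nu(D/\lambda).
$$

By (5), this gives $Y\le(1+O(\nu))V+O_\nu(W)$.

The sets $U_t$ depend only on $S_0$ and the stream. Apply Lemma 3 to them with $S_1$ and parameter $\lambda\nu/2$, and add the result to (7). The terms in $\operatorname{avg}P(U_t)$ cancel. Replacing $g^*$ by $h^*$ costs $O_\nu(D)$, and the lemma follows. $\square$

We next choose the pair $(\theta,\sigma)$ to be analyzed. Let $\theta^*=s\psi/(a+\psi)$. If $\psi\ge a$, then $\theta^*\ge s/2$. If $\psi<a$, then (2) gives $1/m\le R'\le4\theta^{*2}$. In both cases $\theta^*\ge1/(2\sqrt m)$. So $\Gamma$ contains points

$$
\theta\in[(1-2\nu)\theta^*,(1-\nu)\theta^*],\qquad\sigma\in[(1-\nu^2)s,s].
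$$

They satisfy $\theta\le(1-\nu)s<\sigma$, $\;T\le\theta/\nu$ and $\theta^2\le2\rho\le\theta^2/\nu$.

Let

$$
J(z)=\mathbb E\ln(1+z\zeta)=s\operatorname{artanh}z+\tfrac12\ln(1-z^2).
$$

This function is concave, with $J(0)=0$, $J'(0)=s$ and $J(s)=K(s)\ge s^2/2$. Thus $\theta s/2\le J(\theta)\le\theta s$ and $J(\theta)\ge(1-2\nu)J(\theta^*)$. Also $\sigma\omega=J(\theta)-(s-\sigma)T\ge(1-2\nu)J(\theta)$. Putting $\kappa=\rho/(\sigma\omega)$, we obtain

$$
\theta s/4\le\sigma\omega\le\theta s,\qquad\kappa\le2/\nu.\tag{8}
$$

Equation (2) can be rewritten as $R'-a\ln(1-\theta^{*2})=2\psi J(\theta^*)$, where the term in $a$ is absent if $a=0$. Since $\theta\le\theta^*$,

$$
\frac{R'}{2\sigma\omega}+\kappa a=\frac{R'+2\rho a}{2\sigma\omega}\le\frac\psi{(1-2\nu)^2}.\tag{9}
$$

**Lemma 5 (Voting)** *Fix a round $j$ for this pair. Write $q_t=q^j_{i^*,t}$ and $U_t=\{|q_t-\mu_t|>\nu^2\}$, and put*

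$$
\alpha_j=\operatorname{avg}\varepsilon(q_t),\qquad\alpha_j'=\operatorname{avg}P(U_t,\,q_t\ne c),\qquad\kappa_0=\min\{\kappa,4\nu\}.
$$

*With probability at least $1-\delta$, we have $\operatorname{avg}P(U_t)=O_\nu(\psi+\alpha_j)$ and*

$$
\varepsilon(\bar Q)\le\alpha_j+(1+\nu)\frac{R'}{2\sigma\omega}+(\kappa-\kappa_0)\alpha_j'+(\kappa_0+2\nu^2\kappa)\alpha_j.\tag{10}
$$

**Proof:** Condition on $S_0,\dots,S_L$. Every hypothesis used at time $t$ is then determined by the stream before time $t$. In this proof, $x$ includes the coordinate $\xi$. The change in the logarithm of the normalized weight of $i^*$ is

$$
\Delta_t=\ln(1+\theta y_tq_t(x_t))-\ln(1+\theta y_t\mu_t(x_t)).
$$

So $\sum_t\Delta_t\le\ln(1/\pi^*)$.

Let $\varphi(z)=J(\theta z)$. On $[-1,1]$,

$$
\nu\theta s\le\varphi'(z)=\frac{\theta(s-\theta z)}{1-\theta^2z^2}\le\frac{2\theta s}\nu.\tag{11}
$$

Fix the past and $x_t=x$. Put $z=\mu_t(x)c(x)$ and $\bar\Delta=\mathbb E_t[\Delta_t\mid x]=\varphi(q_tc)-\varphi(z)$. We have $\varphi(1)\ge s\omega$, $\;\varphi(z)\le s\operatorname{artanh}(\theta z)$ and $\varphi(z)\le\varphi(1)$. Therefore

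$$
\varphi(1)-\varphi(z)\ge s\big(\omega-\operatorname{artanh}(\theta z)\big)_+\ge s\omega(1-Q_tc).
$$

Let $e(x)=(1-Q_tc)/2-\mathbf 1[q_t\ne c]$ be the extra loss of the vote at $x$. There are three bounds on it.

- If $q_t=c$, the last display gives $e(x)\le\bar\Delta/(2s\omega)$.
- If $q_t\ne c$, it gives $e(x)\le\bar\Delta/(2s\omega)+\kappa$, because $\varphi(1)-\varphi(-1)=2sT=2s\omega(1+\kappa)$.
- If $q_t\ne c$ and $x\notin U_t$, then $\bar\Delta\ge-2\nu\theta s$ by (11). So (8) gives $e(x)\le0\le\bar\Delta/(2s\omega)+4\nu$.

With $Y=\operatorname{avg}\mathbb E_t\Delta_t$, it follows that

$$
\varepsilon(\bar Q)\le\alpha_j+\frac Y{2s\omega}+\kappa\alpha_j'+\kappa_0(\alpha_j-\alpha_j').\tag{12}
$$

It remains to bound $Y$. If $q_t=c$, then $\bar\Delta\ge\nu\theta s|q_t-\mu_t|$ by (11). Otherwise $\bar\Delta\ge-2sT\ge-2\theta s/\nu$. Hence

$$
\operatorname{avg}\mathbb E_x|q_t-\mu_t|\le\frac Y{\nu\theta s}+\frac{4\alpha_j}{\nu^2}.\tag{13}
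$$

Also $|\Delta_t|\le(\theta/\nu)|q_t-\mu_t|\le2/\nu$, so $\Delta_t^2\le(2\theta^2/\nu^2)|q_t-\mu_t|$. Apply Lemma 2 with $\tau=\nu^6/8$ and use (13). With probability at least $1-\delta$,

$$
Y\le R'+\frac{\nu^3\theta}{4s}Y+\nu^2\theta^2\alpha_j,\qquad\text{and so}\qquad Y\le(1+\nu)(R'+\nu^2\theta^2\alpha_j).
$$

Substituting in (12), with $\theta^2\le2\rho$ and $\sigma\le s$, gives (10). By (8) and (9), $R'/(\theta s)=O(\psi)$. So the right side of (13) is at most $O_\nu(\psi+\alpha_j)$, and Markov's inequality bounds $\operatorname{avg}P(U_t)$. $\square$

*Some round has a good score.* Take the event of Lemma 4 and the events of Lemma 5 for all rounds. The sets $U_t$ of round $j<L$ are independent of $S_{j+1}$, so we also take the event of Lemma 3 for them, with parameter $\sqrt{D/Z}$. All these events hold with probability $1-O_\nu(\delta)$.

Lemma 4 gives $\alpha_1\le a+2V+C_0W=O_\nu(Z)$, where $C_0=O_\nu(1)$. Whenever $\alpha_j\le\alpha_1$, Lemma 5 gives $\operatorname{avg}P(U_t)=O_\nu(Z)$ in round $j$. If also $j<L$, then Lemma 3 gives

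$$
\alpha_{j+1}\le\alpha_j-\alpha_j'+a+C_1W,\tag{14}
$$

where $C_1\ge C_0$ depends only on $\nu$.

Call round $j$ *good* if $\alpha_j'\le a+\nu^2V+C_1W$. If no round before $j$ is good, induction with (14) gives $\alpha_j\le\alpha_1-(j-1)\nu^2V$. If this lasts until $j=L$, then $\alpha_L'\le\alpha_L\le a+C_0W$, so round $L$ is good. Thus there is a good round with $\alpha_j\le\alpha_1$.

In that round, (10) and the bounds $\kappa\le2/\nu$ and $\kappa_0\le4\nu$ give

$$
\varepsilon(\bar Q)\le\alpha_1+(1+\nu)\Big(\frac{R'}{2\sigma\omega}+\kappa a\Big)+18\nu V+O_\nu(W).
$$

By Lemma 4 and (9), this has the form of the right side of (4). The average of the $2m$ classifiers obtained by thresholding $\bar Q$ is within $1/m$ of $\bar Q$ everywhere. So one of them, $h^\circ$, also satisfies (4). In particular $\varepsilon(h^\circ)=O_\nu(Z)$.

*The hold-out step.* Condition on the scores. Since $\Pr[N_0>k]\le e^{-k/6}\le\delta$, we may analyze a Poisson sample without the cap. For a set $U$, let $\Sigma(U)$ be the sum of the noise signs $\zeta$ of the hold-out examples in $U$. The number of mistakes of $h$ is that of $c$ plus $\Sigma(\{h\ne c\})$.

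Along a nested family of sets, $\Sigma$ has independent increments. For $|\tau|\le1$,

$$
\ln\mathbb Ee^{\tau\Sigma(U)}=\tfrac k2P(U)\big(\mathbb Ee^{\tau\zeta}-1\big)\le\tfrac k2P(U)(\tau s+\tau^2).
$$

Put $\lambda=\frac12\sqrt{D/Z}$. Apply the maximal inequality for nonnegative supermartingales with $\tau=\pm\lambda s$. With probability at least $1-\delta'$, every $U$ in the family satisfies

$$
\left|\frac{2\Sigma(U)}{sk}-P(U)\right|\le\lambda P(U)+\frac{2\ln(2/\delta')}{\lambda s^2k}.
$$

For each score, the false positive sets of its thresholds are nested, and so are the false negative sets. There are $O_\nu(\ln^2(3m))$ scores. By a union bound, with probability at least $1-\delta$,

$$
(1-\lambda)\varepsilon(\hat h)\le(1+\lambda)\varepsilon(h^\circ)+O_\nu(D/\lambda).
$$

Hence $\varepsilon(\hat h)\le\varepsilon(h^\circ)+O_\nu(W)$. This proves (4) and Theorem 2. $\square$

## 4 Matching Lower Bounds

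Fix $f,m,\eta$, a number $r\ge1$ and the class $H_r$. For $0\le a<1/2$, the minimax excess error is

$$
\mathcal M(a)=\inf_{\text{algorithms}}\ \sup_{(P,c):\ \varepsilon_g(r)\le a}\ \mathbb E\,\varepsilon(\hat h)-a .
$$

The algorithms may be randomized, may output any classifier, and may know $r$, $a$ and $\eta$.

For the cost of fitting we use a sparse class of the kind considered in [Massart and Nédélec, 2006]. The class $H_r^{(d)}$ has one member for each set $I$ of at most $d$ positive integers. That member is $+1$ exactly when the sum of its $r$ arguments is negative or lies in $I$. The VC dimension of the class is $d$, and each member depends on all its arguments.

**Theorem 3** *For each $\gamma\in(0,1/2)$ there is $N_\gamma\ge2$ such that the following hold whenever $f\ge N_\gamma r$.*

*(a) If $H_r$ contains a function that depends on all $r$ arguments, then*

$$
\mathcal M(a)\ge(1-\gamma)\min\{\Psi(a,R_r),\ 1/2-a\}.
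$$

*(b) If $H_r=H_r^{(d)}$, $\ \eta>0$, $\ a+\Psi(a,R_r)\le1/2-\gamma$ and $\ln(s^2m/d)\ge N_\gamma(2+b)$, then*

$$
\mathcal M(a)\ge(1-\gamma)\big(\Psi(a,R_r)+V_r\big).
$$

*(c) If $H_r=H_r^{(d)}$ and $a\le1/4$, then $\mathcal M(a)\ge(\sqrt{aD^\circ}+D^\circ)/48$, where $D^\circ=\min\{1,d/(s^2m)\}$.*

The proof uses the strong converse argument of channel coding [Wolfowitz, 1957], in the following form.

**Lemma 6** *Let $\mathsf J$ be uniform on $\{1,\dots,N\}$, and let the data have law $P_{\mathsf J}$. Suppose that for some law $P_0$ and every $j$, the variable $\ln(dP_j/dP_0)$ has mean at most $(1-\nu)\ln N$ and variance at most $w\ln N$ under $P_j$. Then any guess $\hat{\mathsf J}$ is correct with probability at most $4w/(\nu^2\ln N)+N^{-\nu/2}$.*

**Proof:** By Chebyshev's inequality, $dP_j/dP_0>N^{1-\nu/2}$ has $P_j$-probability at most $4w/(\nu^2\ln N)$. The remaining probability of success is at most $\frac1N\sum_jN^{1-\nu/2}P_0(\hat{\mathsf J}=j)=N^{-\nu/2}$. $\square$

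**Proof of Theorem 3:** Put $\nu=\gamma/4$. Each construction draws a hidden hypothesis $h^*$ on $r$ of the first $f-1$ features. On a region of mass $u$, we want $c$ to differ from $h^*$ independently at each draw, with probability $a/u$. Elsewhere $c=h^*$.

A fixed target can imitate these flips, as in [Ben-David and Urner, 2014]. On that region, let the last feature carry a tag that is uniform on $\{1,\dots,M\}$. Let $c=-h^*$ on a uniformly random set of $\lfloor Ma/u\rfloor$ tags, and $c=h^*$ on the others. Then $\varepsilon_g(r)\le a$ always. As $M\to\infty$, the joint law of the sample and a test pair $(x,c(x))$ comes within $o(1)$ in total variation of the law with independent flips. So it suffices to treat independent flips.

(a) Let $h\in H_r$ depend on all its arguments. For each $i\le r$, choose points $z^i,\tilde z^i\in\mathbb R^r$ that differ only in coordinate $i$ and on which $h$ differs. Form $r$ consecutive groups of $N=\lfloor(f-1)/r\rfloor$ features. Choose a feature $\mathsf J_i$ uniformly from each group, independently, and let $h^*$ be $h$ applied to these features.

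Put

$$
R^\circ=\frac{(1-\nu)r\ln N}m,\qquad\psi=\min\{\Psi(a,R^\circ),\ 1/2-a\},\qquad u=2(a+\psi),\qquad t=\frac\psi{a+\psi}.
$$

Since $N^r\le\binom fr\le(ef/r)^r$, we have $(1-2\nu)R_r\le R^\circ\le R_r$ when $f/r$ is large. By concavity, $\Psi(a,R^\circ)\ge(1-2\nu)\Psi(a,R_r)$.

The distribution has $r$ blocks, each of mass $u/r$, and the flips occur on these blocks. The last feature shows the block number as well as the tag. Any remaining mass is placed at the origin. In block $i$, every feature of a group $l\ne i$ equals $z^i_l$. The features of group $i$ are independent and uniform on $\{z^i_i,\tilde z^i_i\}$. They therefore encode independent uniform signs $\chi_1,\dots,\chi_N$ with $h^*=\chi_{\mathsf J_i}$. Given the input and $\mathsf J_i$, the mean of $c$ is $t\chi_{\mathsf J_i}$, and the mean of $y$ is $\theta\chi_{\mathsf J_i}$, where $\theta=st$.

Fix $i$ and reveal the other indices to the learner. Let $P_0$ replace the labels in block $i$ by fair coins. An example in that block adds $\ln(1+\theta\chi_jy)$ to $\ln(dP_j/dP_0)$, and other examples add zero. The total mean under $P_j$ is

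$$
m(u/r)K(\theta)\le mR^\circ/r=(1-\nu)\ln N.
$$

Since $z\ln^2z\le(z-1)^2$ for $z\ge0$, the total variance is at most $m(u/r)\theta^2\le2\ln N$. By Lemma 6, every guess of $\mathsf J_i$ succeeds with probability at most $\nu^2$ when $N$ is large.

Let $(\pi_j)$ be the posterior of $\mathsf J_i$. A guess drawn from the posterior succeeds with probability $\mathbb E\sum_j\pi_j^2$, so this quantity is at most $\nu^2$. On a fresh input from block $i$, the correlation of any prediction with $c$ is therefore at most

$$
t\,\mathbb E\Big|\sum_j\pi_j\chi_j\Big|\le t\Big(\mathbb E\sum_j\pi_j^2\Big)^{1/2}\le t\nu .
$$

The blocks together contribute expected error at least $u(1-t\nu)/2=a+(1-\nu)\psi$. This proves (a).

(b) Keep these blocks. Take $z^i=0$, and let $\tilde z^i$ have $-1$ in coordinate $i$. All members of $H_r^{(d)}$ then agree on the blocks. Put

$$
z=\frac{s^2m}d,\qquad N'=\lceil z^{1-\nu}\rceil,\qquad v=\frac{(1-\nu)\ln N'}{sbm}.
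$$

Add $dN'$ points, each of mass $v$. At the $l$-th point, the features of the first group equal $l$ and all others are zero. By (1), their total mass is at most $N'\ln N'/(2z)$, which is below $\gamma$ for large $z$. They fit, because $u\le1-2\gamma$.

Divide these points into $d$ batches of size $N'$. Choose one point uniformly from each batch, independently, and let $I$ consist of their numbers. Let $h^*$ be the member of $H_r^{(d)}$ given by $I$, applied to the hidden features. Among the new points, $c=h^*$ is $+1$ exactly at the chosen ones.

Fix a batch and reveal all other hidden choices. Let $P_0$ have target $-1$ throughout this batch. An example at its $j$-th point adds $by$ to $\ln(dP_j/dP_0)$. Under $P_j$, the total mean is $mvsb=(1-\nu)\ln N'$. By (1), the total variance is at most $mvb^2\le(2+b)\ln N'$. By Lemma 6, the chosen point is identified with probability at most $\nu$ when $N_\gamma$ is large.

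A classifier that makes no error on the batch identifies this point. So the batches contribute expected error at least $(1-\nu)dv\ge(1-\nu)^3V_r$. The argument for the blocks is unchanged when $I$ is revealed, and the two contributions add.

(c) We use Assouad's method. Put $\psi=\max\{\sqrt{aD^\circ},D^\circ/2\}$, $\ u=2a+\psi\le1$ and $t=\psi/u$. Then $ut^2\le D^\circ/2$. Take $d$ cells of mass $u/d$, with any remaining mass at the origin. In cell $l$, the first feature equals $l$, and the others are zero apart from the tag. Let $h^*$ use the first $r$ features and a uniformly random $I\subseteq\{1,\dots,d\}$. On the cells, flip with probability $a/u=(1-t)/2$.

Changing whether $l\in I$ gives two laws for one example whose Hellinger affinity is

$$
1-\frac ud\Big(1-\sqrt{1-s^2t^2}\Big)\ge1-\frac{us^2t^2}d\ge1-\frac1{2m}.
$$

The affinity for $m$ examples is thus at least $1/2$. The average error of any test between two laws is at least a quarter of their squared affinity. So a prediction in cell $l$ differs from $h^*$ with probability at least $1/16$. Each such difference raises the probability of error by $t$. Hence $\mathcal M(a)\ge ut/16=\psi/16$, which gives (c). $\square$

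PATCHED-FS does not use $\delta$, so we may integrate (3) over $\delta$. Together with Lemma 1, this gives

$$
\mathcal M(a)\le(1+\gamma)\big(\Psi(a,R_r)+V_r\big)+O_\gamma\big(\sqrt{aD_r}+D_r\big),\tag{15}
$$

with $\delta=1/2$ in $D_r$. We can now compare the two sides.

**Corollary 4**

*(i) Fix $r\ge1$, $\eta$, $a$ and $\epsilon>0$ with $a+\epsilon<1/2$. Fix any VC class $H_r$ containing a function that depends on all its arguments. As $f\to\infty$, the least $m$ with $\mathcal M(a)\le\epsilon$ is*

$$
(1+o(1))\,\frac{r\ln f}{2(a+\epsilon)K\big(s\epsilon/(a+\epsilon)\big)}.
$$

*(ii) Fix $\eta\in(0,1/2)$, and let $f/r\to\infty$, $\ m/d\to\infty$ and $R_r\to0$. The supremum of $\mathcal M(0)$ over classes of VC dimension $d$ is*

$$
\frac{1+o(1)}m\left(\frac{\ln\binom fr}{2K(s)}+\frac{d\ln(m/d)}{sb}\right).
$$

*(iii) Suppose $a\le1/8$ and $f\ge\max\{N_{1/4}\,r,\ \ln m\}$. For every $\eta\in[0,1/2)$, the supremum of $\mathcal M(a)$ over classes of VC dimension $d\ge1$ is, up to universal constant factors,*

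$$
\min\left\{1,\ \sqrt{\frac{a\big(d+\ln\binom fr\big)}{s^2m}}+\frac{d+\ln\binom fr}{s^2m}+\frac{d\ln_+(s^2m/d)}{sbm}\right\}.
$$

**Proof:** (i) When $m$ is of order $\ln f$, both $V_r$ and $D_r$ tend to zero. Compare (15) with Theorem 3(a), using (2) and the fact that $\Psi$ is continuous and strictly increasing in $R$.

(ii) Here $d+\ln\ln(3m)=o(d\ln(m/d))$ and $\ln(r+2)=o\big(\ln\binom fr\big)$. So $D_r$ is negligible in (15), and Theorem 3(b) gives the matching bound.

(iii) The assumptions give $\ln(2(r+2)\ln(3m))=O\big(\ln\binom fr\big)$. The upper bound then follows from (15) and Lemma 1. For the lower bound, take $\gamma=1/4$ and the class $H_r^{(d)}$. If $\Psi(a,R_r)>1/8$, Theorem 3(a) gives a constant. Otherwise, parts (a) and (c) give all terms except $V_r$, which vanishes if $\eta=0$. For $\eta>0$, part (b) gives $V_r$ unless $\ln(s^2m/d)<N_{1/4}(2+b)$. In that case $V_r=O(d/(s^2m))$ by (1), and part (c) covers it. $\square$

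## 5 Discussion and Conclusions

The formula for selection has a simple reading. The hardest distribution puts mass $2(a+\epsilon)$ on a region where the candidate features look like independent coins. Each example from that region is one use of a binary symmetric channel, whose flips come from the approximation error and the label noise together. The learner can do little better than guess there until the channel has carried $r\ln f$ nats. Theorem 2 shows that no distribution is harder to first order. In the simplest case, $a=\eta=0$, a sample of size $m$ tolerates $f=2^{(2\epsilon/r+o(1))m}$ features at error $\epsilon$, and no more.

These results concern the number of examples only. Like the idealized ORDERED-FS, our algorithm examines all feature subsets. Unlike it, our algorithm outputs a vote, which may involve more than $r$ features. We have not determined whether the same bound can be reached by a single hypothesis on $r$ features.

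The coefficient of the selection cost is exact for every class that uses its features, while that of $V_r$ is exact for the hardest class of a given VC dimension. The constant in the remainder is not sharp. The remainder also contains a $\ln\ln m$ from tuning over a grid, which does not affect the order once $f\ge\ln m$. Finding the best constant in the remainder would include, as a special case, finding the exact constant for agnostic learning of VC classes without feature selection.

## References

[Abramovich and Grinshtein, 2019] Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory*, 65. arXiv:1706.08344.

[Angluin and Laird, 1988] Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2:343–370.

[Ben-David et al., 2009] Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. In *Conference on Learning Theory*.

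[Ben-David and Urner, 2014] Ben-David, S. and Urner, R. (2014). The sample complexity of agnostic learning under deterministic labels. In *Conference on Learning Theory*.

[Boucheron et al., 2005] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

[Bousquet and Zhivotovskiy, 2021] Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*, 10.

[Cesa-Bianchi et al., 1997] Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. (1997). How to use expert advice. *Journal of the ACM*, 44:427–485.

[Filmus et al., 2023] Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. arXiv:2302.13849.

[Hanneke et al., 2024] Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. (2024). Revisiting agnostic PAC learning. In *Symposium on Foundations of Computer Science*.

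[Hanneke et al., 2026] Hanneke, S., Wang, H., and Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

[Haussler et al., 1994] Haussler, D., Kearns, M., and Schapire, R. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113.

[Hopkins et al., 2022] Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. In *Conference on Learning Theory*.

[Littlestone and Warmuth, 1994] Littlestone, N. and Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

[Massart and Nédélec, 2006] Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366.

[Mathiasen et al., 2026] Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

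[Neu and Zhivotovskiy, 2020] Neu, G. and Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. In *Conference on Learning Theory*.

[Ng, 1998] Ng, A. Y. (1998). On feature selection: learning with exponentially many irrelevant features as training examples. In *International Conference on Machine Learning*.

[Vovk, 1990] Vovk, V. (1990). Aggregating strategies. In *Workshop on Computational Learning Theory*.

[Wolfowitz, 1957] Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1:591–606.

[Zhivotovskiy and Hanneke, 2018] Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49.
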